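\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\FA}{\mathcal{F}_A}
\newcommand{\FB}{\mathcal{F}_B}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ck}{\lceil\kappa\rceil}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{\bf Convex Regression with Many Covariates:\\ Overfitting and the Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
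\maketitle

\begin{abstract}
\noindent Convex regression tends to overfit, and the usual remedy is to bound the subgradients of the fitted function. The theory behind this remedy keeps the number of covariates fixed. We consider $d\to\infty$ independent covariates in $[0,1]$ and a sample size $n$ that is subexponential in $d$. We first show that the remedy fails: with the standard choice of subgradients, Lipschitz-constrained least squares is asymptotically affine for every bound. We then determine what is achievable. For convex functions with subgradients of norm at most $L$, the minimax risk over all such designs is $(1+o(1))L^2/\ck$, where $\kappa=\log n/\log(d/\log n)$, unless $\kappa$ approaches a positive integer. An explicit estimator attains this risk, including the constant, with no tuning parameter and no knowledge of $L$, the noise level, or the design. A convex version does the same when $n\ge d^{2+\eta}$. For every fixed nondegenerate marginal distribution, consistent estimation of the function is possible exactly when $n$ is superpolynomial in $d$, whereas its subgradients require exponentially many observations.
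\end{abstract}

\noindent{\it Keywords:} Convex regression, High dimension, Minimax risk, Overfitting, Tuning-free estimation

\section{Introduction}

Convex regression (CR) estimates a function by least squares under the sole restriction that it be convex \citep{hildreth,kuosmanen}. It is a standard tool for cost and production analysis, but its fitted subgradients can be very large and its predictions poor. Lipschitz convex regression (LCR) addresses this by bounding the norm of each subgradient \citep{mazumder}. \citet{liao} introduce augmented Lipschitz convex regression (ALCR) and weight-restricted convex regression (WRCR), which confine the subgradients to a ball and to a box, and they prove uniform consistency for a fixed number $d$ of covariates. They end with two questions. How does CR behave when there are many covariates? Can overfitting be avoided without a tuning parameter?

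The classical theory does not answer the first question. For fixed $d$, the minimax risk for Lipschitz convex functions has order $n^{-4/(d+4)}$, and the relation of least squares and other estimators to this benchmark has been studied closely \citep{balazs,han,kur,kurputterman}. When $\log n=o(d)$, however, $n^{-4/(d+4)}$ tends to one. Statistical work on large $d$ has therefore mostly assumed that few covariates matter \citep{xu,bertsimas}.

The two results closest to ours do not assume sparsity. \citet{bizeul} show that Lipschitz functions have minimax risk of order $\log d/\log n$ under the Gaussian measure and the uniform measure on a cube, for $d^5\le n\le e^{c\sqrt d\log d}$. Their upper bound applies to convex functions under these designs, but their lower bound is for the whole Lipschitz class. \citet{pinto} learn Lipschitz convex functions under the Gaussian measure to accuracy $\epsilon$ from $d^{O(1/\epsilon^2)}$ observations, with a lower bound for a restricted class of query algorithms. Both papers use designs for which the Lipschitz property alone permits approximation by low-degree polynomials. This fails for general independent covariates. We know of no earlier determination of the minimax risk of the convex class in this regime, even up to constants.

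This paper addresses both questions of \citet{liao} in terms of out-of-sample mean squared error. It makes four contributions.

\textit{Overfitting under subgradient bounds}: When $\log n=o(d)$, a vanishing perturbation of the slopes is enough to interpolate the data. As a result, CR and LCR collapse to a constant and ALCR collapses to an affine function, however the bound is tuned. WRCR can do no better than a constant even when its restrictions are correct.

\textit{A tuning-free estimator}: We give an estimator whose only inputs are the data, and a finite-sample risk bound for it that holds for arbitrary marginal distributions. We also show how to make the estimate convex.

\textit{The exact minimax risk}: Our main result is that this estimator is asymptotically minimax, with the sharp constant, over designs with independent covariates. If $n=d^{s}$ for a noninteger $s>0$, the minimax risk converges to $L^2/\lceil s\rceil$. If $n$ is superpolynomial and subexponential in $d$, it equals
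\[
(1+o(1))\,L^2\,\frac{\log(d/\log n)}{\log n}.
\]
For balanced binary covariates the answer is half as large, and the same estimator attains it.

\textit{Sample-size thresholds}: For every fixed nondegenerate marginal distribution, including the uniform, the function can be estimated consistently if and only if $\log n/\log d\to\infty$. Its subgradients, which are the marginal costs in a cost model, cannot be estimated consistently when $\log n=o(d)$.

Section \ref{sec:pre} sets up the problem and Section \ref{sec:over} analyzes the existing estimators. Section \ref{sec:est} presents the new estimator. Sections \ref{sec:exact} and \ref{sec:fixed} give the minimax results, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Convex regression with bounded subgradients}

We observe
\[
y_i=f_0(\bx_i)+\varepsilon_i,\qquad i=1,\dots,n,
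\]
where $\bx_i\in\Omega=[0,1]^d$ and $f_0$ is convex. Given a reference vector $\bb_0$ and a radius $L_0\in[0,\infty]$, ALCR solves
\begin{equation}\label{alcr}
\begin{aligned}
\min\quad&\sum_{i=1}^n(y_i-f_i)^2\\
\text{s.t.}\quad&f_j\ge f_i+\bbeta_i^T(\bx_j-\bx_i)&&i,j=1,\dots,n,\\
&\|\bbeta_i-\bb_0\|\le L_0&&i=1,\dots,n,
\end{aligned}
\end{equation}
and predicts with
\begin{equation}\label{maxaffine}
\hat f_{n,A}(\bx)=\max_{1\le i\le n}\{\hat f_i+\hat\bbeta_i^T(\bx-\bx_i)\}.
\end{equation}
LCR is the case $\bb_0=\mathbf 0$, and CR has in addition $L_0=\infty$. The fitted values are unique but the subgradients are not. We take the feasible $\hat\bbeta_i$ closest to $\bb_0$, which for CR is the minimum-norm rule of \citet{liao}. WRCR replaces the last constraint by $\boldsymbol l_0\le\bbeta_i\le\bu_0$.

\subsection{Minimax risk}

Let $\FA(L)$ be the class of convex functions on $\Omega$ that have, at every point, a subgradient of norm at most $L$. Let $\FB(L)\subset\FA(L)$ consist of those that have, at every point, a subgradient in $[0,L/\sqrt d]^d$. After a known linear function is subtracted, these are the models underlying ALCR and WRCR with equal widths. For a design distribution $P$ and a class $\mathcal F$, the minimax risk is
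\[
\Risk(P,\mathcal F)=\inf_{\hat f}\sup_{f_0\in\mathcal F}\E\|\hat f-f_0\|_P^2,\qquad \|f\|_P^2=\int f^2\,dP.
\]
The infimum is over all estimators. They need not be convex and may depend on $P$, $\mathcal F$, and the error distribution.

\subsection{Notations}

We write $x(j)$ for the $j$th coordinate of $\bx$, $\|\cdot\|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. Logarithms are natural, $a\sim b$ means $a/b\to1$, and $I(\cdot\,;\cdot)$ is mutual information. The letter $C$ denotes absolute constants. When $0<\log n<d$, we put
\[
h=\log\frac{d}{\log n},\qquad \kappa=\frac{\log n}{h}.
\]
If $\log n/\log d\to s\in(0,\infty)$, then $\kappa\to s$.

\section{The overfitting problem in high dimensions}\label{sec:over}

Our results use the following assumptions.
\begin{enumerate}
\item[]\textbf{A1.} The $\bx_i$'s are i.i.d.\ from a product measure $P=P_1\otimes\dots\otimes P_d$ on $\Omega$.
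\item[]\textbf{A2. (i)} The $\varepsilon_i$'s are i.i.d., independent of the $\bx_i$'s, with mean zero and variance $\sigma^2<\infty$. \textbf{(ii)} They are normal and $\sigma>0$.
\item[]\textbf{A3.} $f_0\in\FA(L)$.
\item[]\textbf{A4. (i)} $n,d\to\infty$ with $\log n=o(d)$, while $L>0$ and $\sigma$ are fixed. \textbf{(ii)} $\kappa$ has a limit in $[0,\infty]$ that is not a positive integer.
\item[]\textbf{A5.} Every $P_j$ equals one fixed distribution $\mu$, with mean $\bar\mu$ and variance $v>0$.
\end{enumerate}

The first part of Theorem \ref{thm:over} concerns every true function and every tuning rule. The second part concerns one function, but allows any choice of subgradients and any shape of the constraint set.

\begin{theorem}\label{thm:over}
(i) Assume \textbf{A1}--\textbf{A3}, \textbf{A4(i)}, and \textbf{A5}. Let $\bb_0$ be independent of the sample with $\|\bb_0\|=O_{\Prob}(1)$. There is $\delta_n=O_{\Prob}(\sqrt{\log n/d})$ such that, with probability tending to one,
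\[
\min_{a\in\mathbb R}\int\big(\hat f_{n,A}(\bx)-a-\bb_0^T\bx\big)^2\,dP(\bx)\le\delta_n^2\qquad\text{for all }L_0\in[0,\infty],
\]
and $\hat f_{n,A}$ interpolates the data for all $L_0\ge\delta_n$.

(ii) Let $P$ be uniform on $\Omega$ and let $f_0(\bx)=Ld^{-1/2}\sum_j(x(j)-1/2)^2$, which belongs to $\FA(L)$. If $f$ is a maximum of $n$ affine functions whose slopes lie in some ball of radius $\Lambda$, then
\[
\|f-f_0\|_P\ge\frac{L}{\sqrt{180}}-\Lambda\sqrt{\frac{\log n}{d}}.
\]
\end{theorem}

In part (ii), $L/\sqrt{180}$ is the error of the best constant. The bound applies to WRCR with $\Lambda=\|\bu_0-\boldsymbol l_0\|/2$, and the tightest correct restrictions for this $f_0$ have $\Lambda=L$.

\begin{remark}
In the simulations of \citet{liao}, ALCR gains most over LCR in the higher dimensions. Theorem \ref{thm:over}(i) suggests a reason. Neither method learns any curvature, but ALCR retains the linear trend $\bb_0$ and LCR does not.
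\end{remark}

\section{Tuning-free estimation}\label{sec:est}

We use step functions with interactions of limited order. For $r=2^l+t$ with $0\le t<2^l$, let $\chi_r$ be the indicator of the right half of the dyadic interval $[t2^{-l},(t+1)2^{-l})$. Intervals that end at $1$ are taken closed. Put $\chi_0=1$, and for $\br\in\{0,1,2,\dots\}^d$ put $\chi_{\br}(\bx)=\prod_j\chi_{r(j)}(x(j))$.

Let $K_n=\lceil\log n\rceil$, and let $k_n$ be the largest $k\in\{1,\dots,K_n\}$ such that
\begin{equation}\label{order}
\sum_{i=0}^{k-1}\binom di\binom{K_n}{i}\le\max\{1,\,n/K_n^3\}.
\end{equation}
Let $V_n$ be the span of the functions $\chi_{\br}$ for which $\br$ has fewer than $k_n$ nonzero entries and $\sum_jr(j)\le K_n$. The left side of \eqref{order} at $k=k_n$ counts these functions.

To predict at $\bx$, append the pair $(\bx,\bar y)$ to the sample, where $\bar y$ is the mean response. Regress the $n+1$ responses on $V_n$ by ordinary least squares, and let $\tilde f_n(\bx)$ be the fitted value at $\bx$. This value is unique and can be computed in time polynomial in $n$ and $d$.

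The risk depends on the design through
\[
\omega(P)=\max_j\max_{t\in[0,1]}\int(t-s)^2\,dP_j(s)\le1.
\]

\begin{theorem}\label{thm:upper}
Assume \textbf{A1}, \textbf{A2(i)}, and \textbf{A3}. For all $n\ge2$ and $d\ge1$,
\[
\E\|\tilde f_n-f_0\|_P^2\le\frac{\omega(P)L^2}{k_n}+\frac{C(L^2+\sigma^2)}{\log n}.
\]
If $P$ is not a product measure but has density at most $B$ with respect to a product measure $P_0$, the bound holds with $\omega(P_0)$ in place of $\omega(P)$ and the right side multiplied by $B$.
\end{theorem}

Lemma \ref{lem:count} in the Appendix shows that $k_n\ge(1-o(1))\ck$ under \textbf{A4}, and that the second term is then negligible.

\begin{remark}
Both convexity and the subgradient bound are needed. On $\{0,1\}^d$, every function with values in $[0,L]$ is $L$-Lipschitz, and every function has a convex extension to $\Omega$. Under either restriction alone, balanced binary covariates therefore require a sample size of order $2^d$.
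\end{remark}

\begin{remark}
The proof combines known ideas. Low-order regression goes back to \citet{lmn} and was developed for arbitrary product measures by \citet{blais}. The approximation step is a multiscale form of the convex Poincar\'e inequality \citep[Theorem 3.17]{blm}. The appended observation and its leave-one-out analysis follow \citet{vovk} and \citet{forster}.
\end{remark}

The estimate $\tilde f_n$ need not be convex. To obtain a convex one, compute $\tilde f_{n_1}$ from the first $n_1=\lceil n/2\rceil$ observations. Let $Q$ be the product of the $d$ empirical marginal distributions of the remaining covariate vectors, and define
\begin{equation}\label{convexfit}
\hat f_{n,C}\in\arg\min\big\{\|f-\tilde f_{n_1}\|_Q:\ f\in\FA(\log n)\big\}.
\end{equation}
This is LCR applied to all recombinations of the observed covariate values, with responses supplied by $\tilde f_{n_1}$.

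\begin{theorem}\label{thm:convex}
Assume \textbf{A1}, \textbf{A2(i)}, and \textbf{A3}. If $n\ge4$ and $\log n\ge L$, then
\[
\big(\E\|\hat f_{n,C}-f_0\|_P^2\big)^{1/2}\le\big(\E\|\tilde f_{n_1}-f_0\|_P^2\big)^{1/2}+2\sqrt d\,n^{-1/4}\log n.
\]
\end{theorem}

\begin{remark}
Monotonicity or weight restrictions that $f_0$ satisfies can be added to \eqref{convexfit} without changing the bound. The program is exponentially large in $d$, so our claim of polynomial running time applies only to $\tilde f_n$.
\end{remark}

\section{The exact minimax risk}\label{sec:exact}

Our main theorem states that the leading term in Theorem \ref{thm:upper} cannot be improved, even by an estimator that knows $L$, $\sigma$, and $P$.

\begin{theorem}\label{thm:exact}
Assume \textbf{A1}, \textbf{A2}, and \textbf{A4}.

(i) With suprema over all product measures $P$ on $\Omega$,
\[
\sup_P\Risk(P,\FA(L))\ \sim\ \sup_P\sup_{f_0\in\FA(L)}\E\|\tilde f_n-f_0\|_P^2\ \sim\ \frac{L^2}{\ck}.
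\]
This remains true if $P$ is required to have a continuous positive density and $f_0$ is required to be nondecreasing.

(ii) If $P$ is uniform on $\{0,1\}^d$ and $\log n=o(d/\log^2d)$, then
\[
\Risk(P,\FA(L))\ \sim\ \sup_{f_0\in\FA(L)}\E\|\tilde f_n-f_0\|_P^2\ \sim\ \frac{L^2}{2\ck}.
\]

If $n\ge d^{2+\eta}$ for a fixed $\eta>0$, both parts also hold for the convex estimator $\hat f_{n,C}$.
\end{theorem}

For polynomial sample sizes, the risk in part (i) is a staircase. Its successive values are $L^2$, $L^2/2$, $L^2/3,\dots$, and it drops as $n$ passes $d$, $d^2,\dots$. The noise level does not enter, because the leading error comes from interactions that are too numerous to estimate.

The difficulty in the lower bound is to fit such interactions into a convex function without wasting any of the permitted slope. For part (i), we use covariates that are rarely far from zero, and a function that counts randomly marked groups of about $\ck$ active covariates. At a typical point these groups barely overlap, so the variance of the count is about $1/\ck$ times its squared slope. Adding a small trend then allows the count to be extended from the typical points to a convex function on $\Omega$.

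\begin{remark}
The least favorable designs in part (i) change with $n$ and $d$. Part (ii) shows that the same order of risk occurs for a fixed marginal distribution. Its proof starts from a truncated random polynomial, an idea also used by \citet{bizeul} for Lipschitz functions.
\end{remark}

\section{Fixed marginal distributions}\label{sec:fixed}

We now give lower bounds for any fixed marginal distribution. They hold for the smaller, weight-restricted class.

\begin{theorem}\label{thm:fixed}
Assume \textbf{A1}, \textbf{A2}, \textbf{A4(i)}, and \textbf{A5}. There is $c>0$, depending only on $v$, such that the following hold for all sufficiently large $n$.

(i) $\displaystyle\Risk(P,\FB(L))\ge cL^2\Big(\frac1{\ck^2}+\frac1{\log n}\Big)$.

(ii) If $\mu$ has a density, every estimator $\hat\bbeta$ of the gradient satisfies
\[
\sup_{f_0\in\FB(L)}\E\int\|\hat\bbeta(\bx)-\nabla f_0(\bx)\|^2\,dP(\bx)\ge cL^2.
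\]
\end{theorem}

\begin{corollary}\label{cor}
Under the same assumptions, the minimax risks over $\FA(L)$ and $\FB(L)$ tend to zero if and only if $\log n/\log d\to\infty$. Over either class, $\tilde f_n$ is minimax up to a factor $O(\min\{\ck,\log d\})$.
\end{corollary}

For example, take uniform covariates and $n=\lceil d^{\log d}\rceil$. Then $\tilde f_n$ and $\hat f_{n,C}$ are consistent uniformly over $\FA(L)$, and the estimators in Theorem \ref{thm:over} are not. No method recovers the subgradients. In a cost model, accurate predictions of cost thus do not imply accurate marginal costs.

\section{Conclusions}\label{sec:con}

With many independent covariates, a subgradient bound makes convex functions estimable from far fewer than exponentially many observations. Imposing that bound in least squares does not deliver this gain. A tuning-free estimator does, and it attains the exact minimax risk over this family of designs.

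Several questions remain. For a fixed continuous marginal distribution such as the uniform, we have not determined the order of the minimax risk, and Corollary \ref{cor} leaves a gap of at most a logarithmic factor in $d$. We have also not treated strongly dependent covariates or the transitions at integer values of $\kappa$. Finally, our optimality results are asymptotic, and the behavior of $\tilde f_n$ at practical sample sizes remains to be studied.

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs}

Besides the inequalities of Hoeffding, Chernoff, and Pinsker, we use three published results.
\begin{enumerate}
\item[(F1)] If $\bx$ has a product distribution on $\Omega$, $f\in\FA(L)$, and $m_f$ is a median of $f(\bx)$, then $\Prob(|f(\bx)-m_f|>t)\le4e^{-t^2/(4L^2)}$. See \citet{talagrand} or \citet[Theorem 7.12]{blm}.
\item[(F2)] If $\theta$ is a standard normal vector and $F$ is Lipschitz, then $\Var F(\theta)\le\E\|\nabla F(\theta)\|^2$ \citep[Theorem 3.20]{blm}.
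\item[(F3)] If $X$ and $Y$ are continuous Gaussian processes on a compact set with equal means and $\E(X_u-X_{u'})^2\le\E(Y_u-Y_{u'})^2$ for all $u,u'$, then $\E\max X\le\E\max Y$. This is the Sudakov--Fernique inequality \citep[Theorem 2.2.3]{adler}.
\end{enumerate}

We also need three lemmas, which are proved first.

\begin{lemma}\label{lem:approx}
Let $P$ be a product measure on $\Omega$ and $f\in\FA(L)$. Then $\Var_Pf\le L^2$ and
\[
\min_{g\in V_n}\|f-g\|_P^2\le\frac{\omega(P)L^2}{k_n}+\frac{2L^2}{K_n}.
\]
\end{lemma}

\begin{lemma}\label{lem:count}
Assume \textbf{A4(i)} and put $k=\lceil(1+h^{-1/2})\kappa\rceil$.

(i) For each $\eta\in(0,1)$, eventually $k_n\ge\lfloor(1-\eta)\kappa\rfloor+1$.

(ii) Eventually $\ck\le k\le2\ck$. Moreover, $k=o(\log n)$, and $n(Ak/d)^k\to0$ for each fixed $A>0$.

(iii) Under \textbf{A4(ii)}, $k_n\ge(1-o(1))\ck$ and $k\sim\ck$.
\end{lemma}

In all the lower bounds, $k$ denotes the integer defined in Lemma \ref{lem:count}.

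\begin{lemma}\label{lem:bayes}
Assume \textbf{A2}. Let $f_0=f_\theta\in\mathcal F$ depend on a random parameter $\theta$, let $Z$ be the sample, and let $\bx\sim P$ be independent of $(\theta,Z)$. For any square-integrable $g_\theta(\bx)$ and any nonrandom function $\bar f$,
\begin{align}
\Risk(P,\mathcal F)^{1/2}&\ge\big\{\E\Var(g_\theta(\bx)\mid Z,\bx)\big\}^{1/2}-\big\{\E(f_\theta(\bx)-g_\theta(\bx))^2\big\}^{1/2},\label{bayes}\\
I(\theta;Z)&\le\frac{n}{2\sigma^2}\E(f_\theta(\bx)-\bar f(\bx))^2.\label{info}
\end{align}
If $\theta$ is a standard normal vector, then also
\begin{equation}\label{postmean}
\E\|\E[\theta\mid Z]\|^2\le2I(\theta;Z).
\end{equation}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:approx}}
\begin{proof}
Let $E_{j,l}$ be the conditional expectation given all coordinates other than $j$ and the dyadic interval of length $2^{-l}$ that contains $x(j)$. Obtain $\bx'$ from $\bx\sim P$ by redrawing coordinate $j$ from this conditional distribution. Let $\bbeta(\bx)$ be the subgradient of least norm, with coordinates $\beta_j(\bx)$. The pair $(\bx,\bx')$ is exchangeable, so
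\[
\|f-E_{j,l}f\|_P^2=\E(f(\bx)-f(\bx'))_+^2\le\E\big[\beta_j(\bx)^2(x(j)-x'(j))^2\big].
\]
The sum over $j$ is at most $4^{-l}L^2$. For $l=0$ it is at most $\omega(P)L^2$.

Apply Gram--Schmidt to $\chi_0,\chi_1,\dots$ in $L^2(P_j)$, discarding dependent elements but keeping the original indices. The first $2^l$ functions $\chi_r$ span the step functions on the dyadic intervals of length $2^{-l}$. Hence the products of the resulting functions form an orthonormal basis $(\psi_{\br})$ of $L^2(P)$, and $E_{j,l}$ is the projection onto those with $r(j)<2^l$. If $c_{\br}$ are the coefficients of $f$, then
\[
\sum_{\br}\#\{j:r(j)\ge1\}\,c_{\br}^2\le\omega(P)L^2,\qquad
\sum_{\br}\#\{j:r(j)\ge2^l\}\,c_{\br}^2\le4^{-l}L^2.
\]
The first inequality gives $\Var_Pf\le L^2$. Since $r\le\sum_{l\ge0}2^l\mathbf 1\{r\ge2^l\}$, the second gives $\sum_{\br}(\sum_jr(j))c_{\br}^2\le2L^2$.

The index set that defines $V_n$ is closed under decreasing any entry, so $\psi_{\br}\in V_n$ for each $\br$ in it. Every other index has at least $k_n$ nonzero entries or has $\sum_jr(j)>K_n$. Summing $c_{\br}^2$ over these two kinds of indices proves the lemma.
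\end{proof}

\subsection{Proof of Lemma \ref{lem:count}}
\begin{proof}
Since $h\to\infty$, eventually $\ck\le k\le2\ck$, and $\ck=o(\log n)$.

For (i), let $i=\lfloor(1-\eta)\kappa\rfloor$, so that eventually $i<K_n\le d$. The case $i=0$ is trivial. Otherwise
\[
\sum_{j\le i}\binom dj\binom{K_n}j\le(e^2dK_n/i^2)^i.
\]
The function $t\mapsto t\log(e^2dK_n/t^2)$ increases for $t\le\sqrt{dK_n}$. The logarithm of the right side is therefore at most
\[
(1-\eta)\kappa\,(h+2\log h+O(1))\le(1-\eta/2)\log n
\]
eventually. Thus $i+1$ satisfies \eqref{order}.

For the last claim of (ii), eventually $\log(d/k)\ge h\ge1$ and $k-\kappa\ge k/(2\sqrt h)$. Hence
\[
\log\{n(Ak/d)^k\}\le(\kappa-k)h+k\log A\le-k(\sqrt h/2-\log A)\to-\infty.
\]
Part (iii) follows from (i), with $\eta$ arbitrarily small, and the definition of $k$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bayes}}
\begin{proof}
Any prediction $\hat f(\bx)$ is a function of $(Z,\bx)$, so $\E(\hat f(\bx)-g_\theta(\bx))^2\ge\E\Var(g_\theta(\bx)\mid Z,\bx)$. The triangle inequality gives \eqref{bayes}. Next, $I(\theta;Z)$ is at most the mean Kullback--Leibler divergence of the law of $Z$ given $\theta$ from any fixed law. Taking the law generated by $\bar f$ gives \eqref{info}. Finally, a law with mean $m$ has divergence at least $\|m\|^2/2$ from the standard normal law, by the variational formula for the divergence with test function $m^T\theta$. Applying this to the posterior gives \eqref{postmean}.
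\end{proof}

\subsection{Proof of Theorem \ref{thm:over}}
\begin{proof}
(i) Put $\bz_i=\bx_i-(\bar\mu,\dots,\bar\mu)$. For $i\ne j$, $\bz_i^T(\bx_i-\bx_j)$ is a sum of $d$ independent variables in $[-1,1]$ with mean $v$. By Hoeffding's inequality, with probability at least $1-n^2e^{-v^2d/8}\to1$,
\[
\bz_i^T(\bx_i-\bx_j)\ge vd/2\qquad\text{for all }i\ne j.
\]
We work on this event. Let $\rho$ be the range of the numbers $y_i-\bb_0^T\bx_i$ and put $\delta_n=2\rho/(v\sqrt d)$. By (F1), the normality of the errors, and a union bound, $\rho=O_{\Prob}(\sqrt{\log n})$.

The slopes $\bbeta_i=\bb_0+2\rho\bz_i/(vd)$ satisfy $\|\bbeta_i-\bb_0\|\le\delta_n$, and for $j\ne i$,
\[
y_i+\bbeta_i^T(\bx_j-\bx_i)\le y_i+\bb_0^T(\bx_j-\bx_i)-\rho\le y_j.
\]
If $L_0\ge\delta_n$, it follows that $\hat f_i=y_i$ and that the feasible slopes closest to $\bb_0$ satisfy $\|\hat\bbeta_i-\bb_0\|\le\delta_n$. If $L_0<\delta_n$, this inequality is imposed by \eqref{alcr}. In both cases $\hat f_{n,A}(\bx)-\bb_0^T\bx$ belongs to $\FA(\delta_n)$, so its variance is at most $\delta_n^2$ by Lemma \ref{lem:approx}.

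(ii) We test against a quadratic, in the spirit of the argument of \citet{de} for polytopes. Put $z(j)=x(j)-1/2$ and $q(\bx)=\sum_j(z(j)^2-1/12)$. Then $\|q\|_P^2=d/180$ and $\int f_0q\,dP=\|q\|_PL/\sqrt{180}$.

The function $\tau(t)=t(1/4-t^2)/3$ is odd, vanishes at $\pm1/2$, is bounded by $1/60$ between these points, and has derivative $1/12-t^2$. Apply it coordinatewise to $\bz$. Let $\bbeta_1,\dots,\bbeta_n$ be the slopes of $f$ and $\bb$ the center of the ball. Integration by parts and the maximal inequality for sub-Gaussian variables give
\[
\int fq\,dP=\E\,(\nabla f(\bx)-\bb)^T\tau(\bz)\le\E\max_i(\bbeta_i-\bb)^T\tau(\bz)\le\frac{\Lambda\sqrt{2\log n}}{60}.
\]
The claim follows from $\|f-f_0\|_P\ge\int(f_0-f)q\,dP/\|q\|_P$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
We treat general $B\ge1$. Add an independent observation $(\bx_{n+1},y_{n+1})$. Let $H$ be the orthogonal projection of $\mathbb R^{n+1}$ onto $\{(g(\bx_i))_i:g\in V_n\}$. With $D=\dim V_n$, we have $\sum_iH_{ii}^2\le\tr H\le D$, and $D/(n+1)\le C/K_n^3$ by \eqref{order}.

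The prediction at $\bx_i$ from the other $n$ observations is
\[
t_i=(H\boldsymbol y)_i-H_{ii}(y_i-\bar y_{-i}),
\]
where $\bar y_{-i}$ is their mean response. Let $\boldsymbol f=(f_0(\bx_i))_i$. By exchangeability, the risk equals $\E\|\boldsymbol t-\boldsymbol f\|^2/(n+1)$. Write
\[
\boldsymbol t-\boldsymbol f=(H\boldsymbol f-\boldsymbol f)+H\boldsymbol\varepsilon-\big(H_{ii}(y_i-\bar y_{-i})\big)_i.
\]
The three terms satisfy
\begin{align*}
\E\|H\boldsymbol f-\boldsymbol f\|^2&\le(n+1)B\min_{g\in V_n}\|f_0-g\|_{P_0}^2,\\
\E\|H\boldsymbol\varepsilon\|^2&\le D\sigma^2,\\
\E\sum_iH_{ii}^2(y_i-\bar y_{-i})^2&\le D\big\{4\,\E\max_i(f_0(\bx_i)-m)^2+2\sigma^2\big\},
\end{align*}
where $m$ is a median of $f_0$ under $P_0$. By (F1) and a union bound,
\[
\E\max_i(f_0(\bx_i)-m)^2\le4L^2\{1+\log(4B(n+1))\}\le CBL^2K_n.
\]
Lemma \ref{lem:approx} and the triangle inequality now give
\[
\big(\E\|\tilde f_n-f_0\|_P^2\big)^{1/2}\le L\Big\{\frac{B\omega(P_0)}{k_n}+\frac{2B}{K_n}\Big\}^{1/2}+\frac{C\{B(L^2+\sigma^2)\}^{1/2}}{K_n}.
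\]
Squaring completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}
\begin{proof}
The estimator is a projection in $L^2(Q)$ onto a closed convex set that contains $f_0$. Hence $\|\hat f_{n,C}-f_0\|_Q\le\|\tilde f_{n_1}-f_0\|_Q$. By \textbf{A1}, the empirical marginals are independent of each other and of $\tilde f_{n_1}$. Thus $\E[Q\mid\tilde f_{n_1}]=P$, and
\[
\E\|\hat f_{n,C}-f_0\|_Q^2\le\E\|\tilde f_{n_1}-f_0\|_P^2.
\]
Given the data, couple $\bx\sim P$ and $\bx'\sim Q$ by independent quantile couplings of their coordinates. Let $F_j$ and $\hat F_j$ be the marginal distribution functions. Then
\[
\E\|\bx-\bx'\|^2\le\sum_j\E|x(j)-x'(j)|=\sum_j\int_0^1\E|F_j(t)-\hat F_j(t)|\,dt\le\frac{d}{2\sqrt{n-n_1}}\le\frac d{\sqrt n}.
\]
The function $\hat f_{n,C}-f_0$ is $(2\log n)$-Lipschitz, so the triangle inequality gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

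The upper bounds for $\tilde f_n$ follow from Theorem \ref{thm:upper} and Lemma \ref{lem:count}, because $\omega(P)\le1$ always and $\omega(P)=1/2$ in part (ii). For $\hat f_{n,C}$, replacing $n$ by $n_1$ multiplies $\kappa$ by $1+o(1)$, and the last term in Theorem \ref{thm:convex} is $o(1/\log n)$ when $n\ge d^{2+\eta}$. It remains to prove the lower bounds.

\begin{proof}[Lower bound in (i)]
Fix a large integer $M$ and put
\[
s=M^8k,\qquad p=s/d,\qquad\lambda=M^{-4},\qquad m=2M/\lambda=2M^5.
\]
Eventually $2s\le d$. Let the covariates be independent Bernoulli variables with mean $p$. We identify a binary vector $\bx$ with its support and write $|\bx|$ for the size of this set.

\underline{Step 1:} We define a random count. Let $\theta=(\theta_S)$ consist of independent uniform variables on $[0,1]$, indexed by the $k$-subsets $S$ of $\{1,\dots,d\}$. For $t\ge k$ put $\pi_t=M/\binom tk$, which decreases in $t$. For binary $\bx$, let
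\[
\mathcal S(\bx)=\{S\subset\bx:|S|=k,\ \theta_S\le\pi_{|\bx|}\},\qquad N(\bx)=|\mathcal S(\bx)|,\qquad T(\bx)=\min\{N(\bx),2M\},
\]
with $\mathcal S(\bx)$ empty if $|\bx|<k$. Let $N_j(\bx)$ be the number of members of $\mathcal S(\bx)$ that contain $j$. Call a binary vector $\bz$ \emph{good} if
\begin{enumerate}
\item[(a)] $s/2\le|\bz|\le2s$;
\item[(b)] $N(\bz)\le M+M^{3/4}$;
\item[(c)] $\sum_jN_j(\bz)(N_j(\bz)-1)\le k$;
\item[(d)] $\theta_S\le\pi_{|\bz|+m}$ for every $S\in\mathcal S(\bz)$.
\end{enumerate}

\underline{Step 2:} We show that a test point $\bx$ is good with probability at least $1-CM^{-2}$. By Chebyshev's inequality, (a) fails with probability at most $4/s\le4M^{-8}$. Fix $\bx$ satisfying (a) and let $t=|\bx|$, so that $k/t\le2M^{-8}$. Since $\binom tk\ge t/k$, we have $\pi_t\le2M^{-7}$. Thus $N(\bx)$ is binomial with mean $M$, and (b) fails with probability at most $e^{-\sqrt M/3}$ by Chernoff's inequality.

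For $j\in\bx$, $N_j(\bx)$ is binomial with mean $Mk/t$. The sum in (c) therefore has mean at most $M^2k^2/t$, and (c) fails with probability at most $2M^{-6}$. Finally, the expected number of sets that violate (d) is
\[
M\Big\{1-\binom tk\Big/\binom{t+m}k\Big\}=M\Big\{1-\prod_{i=1}^m\Big(1-\frac k{t+i}\Big)\Big\}\le\frac{Mmk}t\le4M^{-2}.
\]

\underline{Step 3:} We construct a convex function. For good $\bz$ and $\bx\in\Omega$, put
\[
\ell_{\bz}(\bx)=\lambda|\bz|+N(\bz)-\sum_{j\in\bz}\big(2\lambda+N_j(\bz)\big)(1-x(j)).
\]
Let $\phi_0(\bx)$ be $\lambda$ times the sum of the $2s$ largest coordinates of $\bx$, and let
\[
\phi=\max\Big\{\phi_0,\ \max_{\bz\text{ good}}\ell_{\bz}\Big\}.
\]
This is a maximum of affine functions with nonnegative slopes. We have $\sum_jN_j(\bz)=kN(\bz)$ and $\lambda\sqrt{2s}=\sqrt{2k}$. By (a)--(c), all the slopes have norm at most $c_M\sqrt k$, where
\[
c_M=\sqrt8+\sqrt{M+M^{3/4}+1}.
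\]
With $a=L/(c_M\sqrt k)$, the function $f_\theta=a\phi$ is nondecreasing and lies in $\FA(L)$.

\underline{Step 4:} We show that $\phi$ reproduces the count at good points. We claim that
\begin{equation}\label{support}
\ell_{\bz}(\bx)\le\lambda|\bx|+T(\bx)\qquad\text{for all good $\bz$ and all binary $\bx$.}
\end{equation}
Let $N'$ be the number of members of $\mathcal S(\bz)$ contained in $\bx$. Then $N'\le2M$ by (b), and $N(\bz)-\sum_{j\in\bz\setminus\bx}N_j(\bz)\le N'$. Also $|\bz|-2|\bz\setminus\bx|=|\bx|-|\bz\triangle\bx|$. Hence
\[
\ell_{\bz}(\bx)\le\lambda|\bx|-\lambda|\bz\triangle\bx|+N'.
\]
If $|\bz\triangle\bx|\ge m$, the right side is at most $\lambda|\bx|$. Otherwise $|\bx|\le|\bz|+m$. By (d), each of the $N'$ sets then belongs to $\mathcal S(\bx)$, so $N'\le T(\bx)$. This proves \eqref{support}.

At binary points, $\phi_0(\bx)=\lambda\min\{|\bx|,2s\}$. Combining \eqref{support} with $\ell_{\bz}\le2\lambda s+2M$ gives $\phi_0\le\phi\le\phi_0+2M$ at all binary points. At a good point, $\phi(\bx)=\ell_{\bx}(\bx)=\phi_0(\bx)+T(\bx)$. Put $g_\theta=a(\phi_0+T)$. Step 2, and \eqref{info} with $\bar f=a\phi_0$, yield
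\begin{equation}\label{sparseerr}
\E(f_\theta(\bx)-g_\theta(\bx))^2\le Ca^2,\qquad I(\theta;Z)=O(n),
\end{equation}
where the constant in $O(n)$ depends only on $M$, $L$, and $\sigma$.

\underline{Step 5:} We show that the sample says almost nothing about $T(\bx)$. Order the sets $S$, and let $\theta_{<S}$ be all the variables that precede $\theta_S$. Since the $\theta_S$'s are independent, conditioning on more of the other variables can only increase the information between $\theta_S$ and $Z$. For fixed $\bx$, the chain rule therefore gives
\[
I\big((\theta_S)_{S\subset\bx};Z\big)\le\sum_{S\subset\bx}I(\theta_S;Z\mid\theta_{<S}),
\]
as in the proof of Shearer's inequality. Each $S$ is contained in $\bx$ with probability $p^k$. The average of the right side over $\bx$ is thus $p^kI(\theta;Z)$, which tends to zero by Lemma \ref{lem:count}(ii). The variable $T(\bx)\in[0,2M]$ depends on $\theta$ only through $(\theta_S)_{S\subset\bx}$. By Pinsker's inequality,
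\[
\E\big(\E[T(\bx)\mid Z,\bx]-\E[T(\bx)\mid\bx]\big)^2\le2M^2p^kI(\theta;Z)\to0.
\]
For $\bx$ satisfying (a), the variance of $N=N(\bx)$ is at least $M(1-2M^{-7})$, and
\[
\E(N-2M)_+^2\le\E(N-M)^4/M^2\le4.
\]
Consequently, for large $M$,
\[
\liminf\E\Var(T(\bx)\mid Z,\bx)=\liminf\E\Var(T(\bx)\mid\bx)\ge(\sqrt M-3)^2.
\]
By \eqref{bayes} and \eqref{sparseerr},
\[
\liminf\Big\{k\sup_P\Risk(P,\FA(L))\Big\}^{1/2}\ge L\,\frac{\sqrt M-C}{c_M}.
\]
Let $M\to\infty$ and use $k\sim\ck$.

\underline{Step 6:} We pass to continuous densities. Let $\zeta_1,\dots,\zeta_d$ be independent, with a continuous positive density on $[0,1]$ and $\E\zeta_j^2\le d^{-2}$. Replace each binary covariate vector $\bx$ by $\bx'$, where $x'(j)=|x(j)-\zeta_j|$, using fresh $\zeta_j$'s for each vector. Then $\bx'$ has a continuous positive product density, and
\[
\E(f_\theta(\bx')-f_\theta(\bx))^2\le L^2/d=o(a^2).
\]
Reveal the binary vectors and the $\zeta_j$'s to the estimator, for both the sample and the test point. This can only lower the risk. Lemma \ref{lem:bayes} and \eqref{sparseerr} hold with $f_\theta(\bx')$ in place of $f_\theta(\bx)$, and Step 5 is unchanged.
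\end{proof}

\begin{proof}[Lower bound in (ii)]
Let $\theta=(\theta_S)_{|S|=k}$ be a standard normal vector, and put
\[
G(\bx)=\binom dk^{-1/2}\sum_{|S|=k}\theta_S\prod_{j\in S}(2x(j)-1).
\]
For each binary $\bx$, $G(\bx)$ is standard normal. Fix $M\ge1$, and put $\lambda=M^{-1}\sqrt{k/d}$ and $m=2M/\lambda=2M^2\sqrt{d/k}$.

\underline{Step 1:} We show that $G$ is nearly affine around most points. Let $\bz^J$ be $\bz$ with the coordinates in $J$ flipped, and define
\[
\Delta_j(\bz)=G(\bz)-G(\bz^{\{j\}}),\qquad W_J(\bz)=G(\bz)-G(\bz^J)-\sum_{j\in J}\Delta_j(\bz).
\]
Call $\bz$ \emph{good} if
\begin{enumerate}
\item[(a)] $|G(\bz)|\le M$;
\item[(b)] $\{\sum_j\Delta_j(\bz)_+^2\}^{1/2}\le(\sqrt2+1/M)\sqrt k$;
\item[(c)] $W_J(\bz)\le1/M$ whenever $|J|\le m$.
\end{enumerate}
Fix $\bz$, and let $S$ be a uniformly random $k$-subset. The centered normal vector $(\Delta_j(\bz))_j$ has covariances $4\Prob(i,j\in S)$. Its variances are $4k/d$, and the largest eigenvalue of its covariance matrix is the row sum $4k^2/d$. The left side of (b) thus has mean at most $\sqrt{2k}$ and, by (F2), variance at most $4k^2/d=o(k)$. So (b) holds with probability tending to one.

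Let $N=|S\cap J|$. For $|J|\le m$,
\[
\Var W_J(\bz)=4\,\E\big(N-\mathbf 1\{N\text{ odd}\}\big)^2\le8\,\E N(N-1)\le8m^2k^2/d^2=32M^4k/d.
\]
Hence (c) fails with probability at most $(d+1)^m\exp\{-d/(64M^6k)\}$. This tends to zero because $k=o(d/\log^2d)$.

\underline{Step 2:} We construct a convex function. For good $\bz$, the function
\[
\ell_{\bz}(\bx)=G(\bz)-\sum_j\big(\lambda+\Delta_j(\bz)_+\big)|x(j)-z(j)|
\]
is affine on $\Omega$, with slope of norm at most $(\sqrt2+2/M)\sqrt k$. Let $\phi$ be the maximum of $-M$ and these functions. Then $|\phi|\le M$, and $f_\theta=a\phi\in\FA(L)$ for $a=L/\{(\sqrt2+2/M)\sqrt k\}$.

Let $\bx=\bz^J$. If $|J|>m$, then $\ell_{\bz}(\bx)\le-M$. Otherwise $\ell_{\bz}(\bx)\le G(\bx)+W_J(\bz)\le G(\bx)+1/M$. Thus $G\le\phi\le G+1/M$ at good points. By Step 1,
\[
\limsup\big\{\E(\phi(\bx)-G(\bx))^2\big\}^{1/2}\le e_M:=\frac1M+2\big(\E[\gamma^2\mathbf 1\{|\gamma|>M\}]\big)^{1/2},
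\]
where $\gamma$ is standard normal. Note that $e_M\to0$ as $M\to\infty$.

\underline{Step 3:} We bound the risk. By \eqref{info} with $\bar f=0$, $I(\theta;Z)=O(n)$. The products in the definition of $G$ are orthonormal, so \eqref{postmean} and Lemma \ref{lem:count}(ii) give
\[
\E\big(\E[G(\bx)\mid Z,\bx]\big)^2\le2I(\theta;Z)\Big/\binom dk\le2I(\theta;Z)(k/d)^k\to0.
\]
Now \eqref{bayes} with $g_\theta=aG$ yields
\[
\liminf\{k\,\Risk(P,\FA(L))\}^{1/2}\ge\frac{L(1-e_M)}{\sqrt2+2/M}.
\]
Let $M\to\infty$ and use $k\sim\ck$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
Steps 1--3 give the term $\ck^{-2}$. Steps 4--6 give the term $1/\log n$ and part (ii).

\underline{Step 1:} We perturb the convex conjugate of a quadratic. Put
\[
\alpha^2=\frac{8k}{vd},\qquad w=\frac L{\sqrt d},\qquad\epsilon=\frac{L}{8\alpha^2d}=\frac{Lv}{64k}.
\]
Eventually $\alpha\le1$. For $\bu\in\Omega$, let $\Phi(\bu)=\bigotimes_{j=1}^d(\cos\alpha u(j),\sin\alpha u(j))$, a unit vector in $\mathbb R^{2^d}$. It satisfies
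\begin{equation}\label{feature}
\|\Phi(\bu)-\Phi(\bu')\|^2=2-2\prod_j\cos\alpha(u(j)-u'(j))\le\alpha^2\|\bu-\bu'\|^2.
\end{equation}
Let $\theta$ be standard normal in $\mathbb R^{2^d}$, put $G(\bu)=\theta^T\Phi(\bu)$, and define
\[
f_\theta(\bx)=\max_{\bu\in\Omega}\big\{w\,\bu^T\bx-w\|\bu\|^2/2+\epsilon G(\bu)\big\}.
\]
The slopes $w\bu$ lie in $[0,w]^d$, so $f_\theta\in\FB(L)$. We can write $f_\theta(\bx)=w\|\bx\|^2/2+\epsilon G(\bx)+\Xi(\bx)$, where
\[
\Xi(\bx)=\max_{\bu\in\Omega}\big\{\epsilon(G(\bu)-G(\bx))-w\|\bu-\bx\|^2/2\big\}\ge0.
\]

\underline{Step 2:} We show that $\Xi(\bx)$ has small variance for each fixed $\bx$. Let $\bu^*$ attain the maximum. Since $\Xi(\bx)\ge0$,
\[
\frac w4\|\bu^*-\bx\|^2\le\max_{\bu\in\Omega}\Big\{\epsilon(G(\bu)-G(\bx))-\frac w4\|\bu-\bx\|^2\Big\}.
\]
By (F3) and \eqref{feature}, the expectation of the right side does not decrease when $G(\bu)$ is replaced by $\alpha\boldsymbol\gamma^T\bu$, with $\boldsymbol\gamma$ standard normal in $\mathbb R^d$. It is therefore at most $\epsilon^2\alpha^2d/w$. The gradient of $\Xi(\bx)$ in $\theta$ is $\epsilon(\Phi(\bu^*)-\Phi(\bx))$ almost everywhere. Hence (F2) gives
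\[
\Var\Xi(\bx)\le\epsilon^2\alpha^2\,\E\|\bu^*-\bx\|^2\le4\epsilon^4\alpha^4d/w^2=\epsilon^2/16.
\]
Let $\bar f(\bx)=\E_\theta f_\theta(\bx)$ and $g_\theta=\bar f+\epsilon G$. Then $\E(f_\theta(\bx)-g_\theta(\bx))^2\le\epsilon^2/16$, and $I(\theta;Z)=O(n)$ by \eqref{info}.

\underline{Step 3:} We bound the posterior variance of $G$. The matrix $\Sigma=\E\Phi(\bx)\Phi(\bx)^T$ is the $d$th tensor power of a $2\times2$ matrix with eigenvalues $\varrho\le1/2$ and $1-\varrho$. For independent $t,t'\sim\mu$, the determinant of that matrix is
\[
\varrho(1-\varrho)=\tfrac12\E\sin^2\alpha(t-t')\in[\alpha^2v/2,\ \alpha^2v].
\]
Thus $4k/d\le\varrho\le16k/d$. Let $\Sigma'$ be the part of $\Sigma$ that corresponds to the eigenvalues $\varrho^i(1-\varrho)^{d-i}$ with $i\ge k$. Its operator norm is at most $(16k/d)^k$. Its trace is the probability that a binomial $(d,\varrho)$ variable is at least $k$, which exceeds $1/2$ by Chebyshev's inequality. By \eqref{postmean} and Lemma \ref{lem:count}(ii), eventually
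\[
\E\Var(G(\bx)\mid Z,\bx)\ge\tr\big(\Sigma'\,\E\operatorname{Cov}(\theta\mid Z)\big)\ge\frac12-2(16k/d)^kI(\theta;Z)\ge\frac14.
\]
By \eqref{bayes}, $\Risk(P,\FB(L))\ge\epsilon^2/16\ge cL^2/\ck^2$.

\underline{Step 4:} We use maxima of affine pieces that the sample rarely sees, a device related to the random polytopes of \citet{nazarov}. Put $\tau=\sqrt{\log n}$ and $m=\lceil100\log n/v\rceil$, so that $\tau\le\sqrt{vm}/10$. Choose $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Let $\xi_t(\bx)$ be $d^{-1/2}$ times the sum of $x(j)-\bar\mu$ over block $t$. The block size tends to infinity, so the central limit theorem gives, eventually,
\begin{equation}\label{clt}
\E\sum_t(\xi_t)_+=(1+o(1))\sqrt{vm/(2\pi)}\ge\sqrt{vm}/3\ge3\tau.
\end{equation}
For $\bu\in\{0,1\}^m$ and $\cV\subset\{0,1\}^m$, put
\[
W_{\bu}=\sum_tu(t)\xi_t,\qquad\phi_{\cV}=\max\Big\{\tau,\ \max_{\bu\in\cV}W_{\bu}\Big\}.
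\]
Then $L\phi_{\cV}\in\FB(L)$, and $\Prob(W_{\bu}(\bx)>\tau)\le n^{-2}$ by Hoeffding's inequality.

Fix a nonempty $\cV$, and let $\bu^*(\bx)$ maximize $W_{\bu}(\bx)$ over $\cV$. Form $\mathcal U\subset\cV$ by tossing a fair coin for each element, and take $f_0=L\phi_{\mathcal U}$. Given the test point $\bx$, with probability at least $1-1/n\ge1/2$ we have $W_{\bu^*(\bx)}(\bx_i)\le\tau$ for all $i$. In that case, reversing the coin of $\bu^*(\bx)$ leaves the sample unchanged. Suppose that this reversal moves a scalar or vector target at $\bx$ by a distance of at least $\Gamma(\bx)$, whatever the other coins show. Then every estimator of that target has mean squared error at least
\begin{equation}\label{coin}
\E\,\Gamma(\bx)^2/8.
\end{equation}

\underline{Step 5:} For the target $f_0(\bx)$, we may take $\Gamma=L\Gamma_{\cV}$, where
\[
\Gamma_{\cV}(\bx)=\phi_{\cV}(\bx)-\phi_{\cV\setminus\{\bu^*(\bx)\}}(\bx)=\sum_{\bu\in\cV}\big\{\phi_{\cV}(\bx)-\phi_{\cV\setminus\{\bu\}}(\bx)\big\}.
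\]
Set $\Gamma_\emptyset=0$. To choose $\cV$, let $\cV_p$ contain each point of $\{0,1\}^m$ independently with probability $p$, and put $\Psi(p)=\E\phi_{\cV_p}(\bx)$. Differentiating this polynomial, as in the Margulis--Russo formula, gives $p\Psi'(p)=\E\Gamma_{\cV_p}(\bx)$. By \eqref{clt}, $\Psi(1)\ge3\tau$. Also $\Psi(2^{-m})\le\tau+\max_{\bu}\E|W_{\bu}|\le2\tau$. Hence $p\Psi'(p)\ge\tau/m$ for some $p\in[2^{-m},1]$, and some fixed $\cV$ has $\E\Gamma_{\cV}(\bx)\ge\tau/m$. By \eqref{coin},
\[
\Risk(P,\FB(L))\ge\frac{L^2\tau^2}{8m^2}\ge\frac{cL^2}{\log n}.
\]
Together with Step 3, this proves (i).

\underline{Step 6:} For the target $\nabla f_0(\bx)$, let $\cV$ be a maximal set that contains $\mathbf 0$ and has pairwise Hamming distances at least $m/400$. By maximality and the Cauchy--Schwarz inequality,
\[
\max_{\bu\in\cV}W_{\bu}\ge\sum_t(\xi_t)_+-\frac{\sqrt m}{20}\Big(\sum_t\xi_t^2\Big)^{1/2}.
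\]
We have $\E\sum_t\xi_t^2\le v$ and $\Var\sum_t(\xi_t)_+\le v$. By Markov's inequality, the subtracted term is at most $\sqrt{vm}/10$ with probability at least $3/4$. By \eqref{clt} and Chebyshev's inequality, the first term exceeds $\sqrt{vm}/5$ with probability tending to one. So eventually $W_{\bu^*(\bx)}(\bx)>\tau$ with probability at least $1/2$.

Since $\mu$ has a density, ties between the affine pieces have probability zero. When $W_{\bu^*(\bx)}(\bx)>\tau$, reversing the coin therefore switches the gradient between $L\nabla W_{\bu^*(\bx)}$ and $L\nabla W_{\bu}$ for a different $\bu\in\cV$, with $\bu=\mathbf 0$ for the constant piece. The squared distance between these gradients is at least $L^2(m/400)\lfloor d/m\rfloor/d\ge L^2/800$. Now \eqref{coin} proves (ii).
\end{proof}

\subsection{Proof of Corollary \ref{cor}}
\begin{proof}
Lemma \ref{lem:count}(i) with $\eta=1/2$ gives $k_n\ge\ck/2$ eventually. By Theorem \ref{thm:upper}, the risk of $\tilde f_n$ is $O(1/\ck)$ uniformly over $\FA(L)$. Comparing with Theorem \ref{thm:fixed}(i) gives the stated factor, since $\log n/\ck\le h\le\log d$. It also shows that the minimax risks vanish exactly when $\kappa\to\infty$. This is equivalent to $\log n/\log d\to\infty$, because $\kappa\ge\log n/\log d$, and $h\sim\log d$ along any subsequence on which $\log n=O(\log d)$.
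\end{proof}

\end{document}
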